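# Frequentist Coverage of Credible Bands in Spanning Tree Spatial Domain Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spanning tree priors recover spatial partitions consistently, but consistency does not validate the uncertainty they report. We study the simultaneous credible band for cluster membership, with no inflation, in the Spatial Domain Random Partition Model of Huang and Sang. We assume Gaussian regression with a continuous design law, a fixed number of sub-domains with regular boundaries, and a cluster penalty in a stated range. We also impose an acute-angle condition on the coefficients, which is void for two sub-domains.

Coverage is then governed by $m$, the average number of observations per grid block. If $\log\log n\ll m\le c_*\log n$, the band contains the entire true partition with probability tending to one, uniformly over the class. Its width is of order $\log n/\sqrt{mn}$, which is minimax optimal when $m$ is a small multiple of $\log n$. If $m\ge C_*\log n$, coverage tends to zero whenever the boundary has a curved $C^1$ piece. Every grid allowed by the original consistency theory is in the second regime.

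## 1 Introduction

Spatially clustered regression describes a relationship that is constant within regions and changes abruptly between them. One observes $\{s_i,x_i,y_i\}_{i=1}^n$, where $s_i$ is a location in a domain $\mathcal D$ and the regression coefficient depends on the unknown sub-domain containing $s_i$. A main reason to fit such a model in a Bayesian way is to obtain a map of uncertainty. The map should show which locations can be assigned to a cluster with confidence, and where the boundaries might lie.

Spanning tree priors generate contiguous clusters of flexible shape [1, 2]. Huang and Sang [3] placed such a prior on a grid of blocks, obtaining the Spatial Domain Random Partition Model (Spat-RPM), and proved that the misclassified area vanishes under infill asymptotics. Later work treats local feature selection [4], complex responses [5] and adaptively coarsened graphs [6]. These results concern consistency and contraction. We know of no frequentist guarantee for the posterior uncertainty about the partition.

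Such a guarantee cannot be taken for granted. Nonparametric credible sets can have vanishing coverage [7], also under piecewise constant priors [8]. Positive results usually rely on undersmoothing [9] or on inflating the set [10]. For image boundaries, posterior contraction rates are given in [11, 12]. Simultaneous credible regions have been constructed for latent fields [13, 14] and change points [15]. Frequentist regions exist for change points on a line [16] and for level and excursion sets [17, 18]. Spat-RPM presents two further difficulties: the true partition is generally outside the support of the prior, and contiguity couples the labels of distant blocks.

We show that the coverage of the ordinary simultaneous credible band changes from one to zero when the number of observations per block passes the order $\log n$. The setting is a fixed number of regular sub-domains, under Assumptions 1–4 below. In particular, the number of observations per block must grow faster than $\log\log n$. On the fine side of the transition the band is *honest*, meaning that its coverage holds uniformly over the class of true partitions. At the transition scale it also has the smallest possible order of width. On the coarse side, which contains the grids of [3], it misses every truth with a curved $C^1$ boundary piece. Along the way we prove posterior contraction in Hausdorff distance.

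The proof of coverage compares two small probabilities. Posterior draws carry thin protrusions at random places along the boundary. To contain them all, the band must admit labels of marginal probability $n^{-\nu}$, for some $\nu>0$. On the other hand, every true label at every location has posterior probability at least $n^{-\varepsilon}$, with $\varepsilon$ as small as we wish on a fine enough grid. The second bound is the harder one, because changing one label can disconnect clusters that the noise has made winding. We prove it by a planar rerouting construction. The overall method borrows Peierls' contour argument [19] and the use of local modifications in lattice models [20, 21].

Section 2 defines the model and the band, and Section 3 states the results. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 A prior model for partitions

We recall the model of [3]. Divide $\mathcal D=[0,1]^2$ into $K^2$ equal square blocks, and call two blocks adjacent if they share a side. Write
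$$m=n/K^2 .$$
Draw a uniform spanning tree of this grid graph. Draw $k$ from the Poisson$(\lambda)$ law restricted to $\{1,\dots,K^2\}$, and delete $k-1$ uniformly chosen tree edges. The resulting partition $\pi$ has connected clusters, and its prior probability is
$$\Pi(\pi)\propto \frac{\lambda^k}{k!}\binom{K^2-1}{k-1}^{-1}N(\pi),\tag{1}$$
where $N(\pi)$ counts the spanning trees that can induce $\pi$.

### 2.2 Linear regression setting

The working likelihood is Gaussian with a fixed variance $\sigma^2$, which need not be correct. A cluster with design matrix $X$ has coefficient prior $N\{0,\gamma n\sigma^2(X^TX)^\dagger\}$, with $\gamma>0$ fixed. Write $\mathfrak D$ for the data. Integrating out the coefficients gives
$$\Pi(\pi\mid\mathfrak D)\propto\Pi(\pi)\,(1+\gamma n)^{-r(\pi)/2}e^{-\beta\,\mathrm{RSS}(\pi)},\qquad \beta=\frac{\gamma n}{2\sigma^2(1+\gamma n)}.\tag{2}$$
Here $r(\pi)$ is the sum of the ranks of the design matrices, and $\mathrm{RSS}(\pi)$ is the residual sum of squares of clusterwise least squares.

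### 2.3 The simultaneous credible band

Number the clusters of a posterior mode $1,\dots,\hat k$. Give each cluster of a partition $\pi$ the number of the modal cluster it overlaps most, and let $z_\pi(b)$ be the resulting label of block $b$. Ties are broken by any fixed rule. Put
$$p_b(j)=\Pi\{z_\pi(b)=j\mid\mathfrak D\},\qquad \mathcal C_\tau(b)=\{j:p_b(j)\ge\tau\}.$$
For fixed $\alpha\in(0,1)$, let $\tau_\alpha$ be the largest $\tau$ such that
$$\Pi\{z_\pi(b)\in\mathcal C_\tau(b)\text{ for all }b\mid\mathfrak D\}\ge1-\alpha .$$
The *credible band* is $\mathcal C=\mathcal C_{\tau_\alpha}$. Calibrating a common marginal level to reach a joint level is the standard construction [13, 14]. A union bound gives
$$\tau_\alpha\ge \alpha/(\hat kK^2).\tag{3}$$

Let $D_j^+$ be the union of the blocks with $j\in\mathcal C(b)$. Given true sub-domains $D_1,\dots,D_{k_0}$, the band *covers* if $\hat k=k_0$ and, for some numbering, $D_j\subseteq D_j^+$ for all $j$. Coverage thus means that the predicted label set contains the true label at all locations at once, observed or not.

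The *width* of the band is $\max_j\sup_{s\in D_j^+}\operatorname{dist}(s,D_j)$, minimized over numberings. It is set to $1$ if $\hat k\ne k_0$.

## 3 Main result

### 3.1 Notations

Distances in the plane use the maximum norm. We write $a_n\ll b_n$ if $a_n/b_n\to0$. The positive constants $c,C$ may change from line to line. Unless indicated, constants depend only on $k_0$, $\sigma^2$, $\gamma$, the law in Assumption 1 and the number $\kappa$ below.

### 3.2 Assumptions and main theorems

Fix $k_0\ge2$ and $\kappa\in(0,1)$. The domain is the disjoint union of nonempty, relatively open sets $D_1,\dots,D_{k_0}$ and a closed null set $\Gamma$. Let $\theta_0(s)=\theta_l\in\mathbb R^d$ on $D_l$.

**Assumption 1.** We have $y_i=x_i^T\theta_0(s_i)+\epsilon_i$, where the triples $(s_i,x_i,\epsilon_i)$ are i.i.d. from a fixed law. The location has a continuous positive density $f$ on $\mathcal D$. The covariate is bounded, and $\Sigma(s)=\mathbb E(x_ix_i^T\mid s_i=s)$ is continuous and positive definite. The error is $N(0,\sigma_0^2)$ with $\sigma_0>0$, independent of $(s_i,x_i)$.

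Continuity is not required in [3]. We use it to decide which label best fits a block that is cut by $\Gamma$.

**Assumption 2.** There is a set $J\subset\Gamma$ of at most $1/\kappa$ points such that the following hold.

- **2.1** For $s\in\Gamma\setminus J$, the axis-parallel open square with centre $s$ and half-side $\kappa\min\{1,\operatorname{dist}(s,J)\}$ lies in $\mathcal D$. Inside it, $\Gamma$ is the graph of a $5/4$-Lipschitz function of one of the two coordinates. One sub-domain occupies one side of the graph, and a different one occupies the other.
- **2.2** For $s\in D_l$ and $0<t\le\kappa$, some $s'\in D_l$ within distance $t$ of $s$ has $\operatorname{dist}(s',\Gamma)\ge\kappa t$.
- **2.3** Any $s,s'\in D_l$ are joined by a curve in $D_l$ of length at most $\operatorname{dist}(s,s')/\kappa$, whose distance from $\Gamma$ is at least $\kappa\min\{\operatorname{dist}(s,\Gamma),\operatorname{dist}(s',\Gamma)\}$.

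The set $J$ holds the corners and junctions. Suppose the sub-domains are connected Lipschitz domains, and $\Gamma$ consists of finitely many $C^1$ arcs that meet each other and $\partial\mathcal D$ only at endpoints, at nonzero angles. Then Assumption 2 holds for some $\kappa$. This includes Voronoi tessellations and regions with holes. Assumption 2.3 is a quantitative relative of the path condition in [3].

**Assumption 3.** We have $\|\theta_l\|_2\le1/\kappa$, and $\|\theta_l-\theta_{l'}\|_2\ge\kappa$ for $l\neq l'$. If $s\in\Gamma\setminus J$ lies between $D_l$ and $D_{l'}$, then
$$(\theta_l-\theta_j)^T\Sigma(s)(\theta_{l'}-\theta_j)\ge\kappa\qquad\text{for all }j\notin\{l,l'\}.\tag{4}$$

Condition (4) says that the coefficients of neighbouring sub-domains subtend an acute angle at every other coefficient. It ensures that no third cluster gives the best fit to a block shared by two sub-domains. It is void when $k_0=2$, and it holds for layers with monotone scalar coefficients. It is a real restriction in general: it fails for three mutually adjacent sub-domains when $d=1$.

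Let $\mathcal F$ be the class of partitions and coefficients satisfying Assumptions 2 and 3. We write *w.h.p.* for "with probability tending to one, uniformly over $\mathcal F$".

**Assumption 4.** We have $K\to\infty$, $\;m\gg\log\log n$, and $\;n/K+K^2\ll\log(\lambda^{-1})\ll n$.

For a fixed truth, the hyperparameter conditions of [3] imply Assumption 4. They also require $m\gg\log^{1+\alpha_1}n$ for some $\alpha_1>0$, so Assumption 4 admits finer grids. Put
$$w_n=\frac1K\Big(1+\frac{\log n}{m}\Big)=\sqrt{\frac mn}+\frac{\log n}{\sqrt{mn}} .$$

**Theorem 1.** Under Assumptions 1–4, the following holds w.h.p. With posterior probability at least $1-n^{-5}$, the partition has $k_0$ clusters, which are within Hausdorff distance $Cw_n$ of $D_1,\dots,D_{k_0}$ respectively. Moreover, $\hat k=k_0$ and the credible band has width at most $Cw_n$.

The next theorem is our main result.

**Theorem 2.** There is $c_*>0$ with the following property. If Assumptions 1–4 hold and $m\le c_*\log n$, then for every fixed $\alpha\in(0,1)$,
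$$\inf_{\mathcal F}\ \mathbb P\big(\text{the credible band covers, and its width lies in }[cw_n,Cw_n]\big)\to1 .$$

The band is therefore asymptotically conservative, for any fixed working variance $\sigma^2$. The order $\log n$ in the hypothesis cannot be increased.

**Theorem 3.** There is $C_*<\infty$ with the following property. Suppose Assumptions 1–4 hold and $m\ge C_*\log n$. Fix a truth in $\mathcal F$ such that $\Gamma$ contains a $C^1$ arc whose tangent, at some point, is parallel to neither an axis nor a diagonal. Then for every fixed $\alpha\in(0,1)$, the probability that the credible band covers tends to zero.

Every curved $C^1$ arc has such a tangent. To judge the width in Theorem 2, we use the following lower bound. Its proof is the classical bump construction of [22], applied to confidence bands.

**Theorem 4.** Let Assumption 1 hold and let $\kappa$ be small enough. Consider any data-dependent sets $D_j^+$ with $\liminf_n\inf_{\mathcal F}\mathbb P(\text{cover})\ge1-\alpha$. At some fixed truth in $\mathcal F$,
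$$\limsup_n\ \mathbb P\big\{\text{width}\le c\sqrt{\log n/n}\big\}\le\alpha .$$

**Corollary 1.** Let Assumptions 1–3 hold and take $\log(\lambda^{-1})=n/\sqrt{\log n}$.

1. If $m/\log n$ tends to a limit in $(0,c_*)$, the credible band is honest over $\mathcal F$. Its width is of order $\sqrt{\log n/n}$, matching Theorem 4.
2. If $m$ is of order $\log n/\log\log n$, the band is honest over $\mathcal F$ for every $(k_0,\kappa)$. Its width is larger by a factor of order $\sqrt{\log\log n}$.

The second choice needs no knowledge of $c_*$.

**Remark 1.** We do not determine what happens for $c_*\log n<m<C_*\log n$, for $m=O(\log\log n)$, for growing $k_0$, or when (4) fails. The results concern the exact posterior (2) and make no claim about a particular sampler.

---

# Supplementary Material

Sections S.1 and S.2 set up the notation and state three propositions, from which Section S.3 derives the theorems. Sections S.4 and S.5 contain the graph and probability lemmas. Sections S.6–S.8 prove the propositions. Throughout, $n$ is sufficiently large.

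## S.1 Additional notations and definitions

Except in the proof of Theorem 4, we rescale by $K$, so that blocks are closed unit squares. The distance between two blocks is the distance between their centres. A *chart* is a square as in Assumption 2.1. By the symmetry of the grid, we describe $\Gamma$ in a chart as a graph over the horizontal axis.

A *labelling* $z$ maps blocks to $\{1,\dots,k_0\}$. Its *components* are the maximal connected sets of blocks with a common label. It is *contiguous* if each label has exactly one component. In that case $P(z)$ denotes the posterior probability of its partition.

**Geometry.** Let $a_b(j)$ be the area of $b\cap D_j$. A block is *$j$-sure* if $a_b(j)>3/5$. It is *$j$-deep* if its centre lies in $D_j$ at distance at least $3/\kappa$ from $\Gamma$. By Assumption 2.3, the $j$-deep blocks are joined through blocks contained in $D_j$. Let $S_j$ be the component of the set of $j$-sure blocks that contains them.

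Let $W$ be the set of blocks whose centres are within a large constant distance $R$ of $J$, so that $|W|\le C$. For $b\notin W$, the label $j$ is *admissible* if $a_b(j)\ge2/5$. The *errors* of $z$ are the blocks of $W$ and the blocks outside $W$ whose label is not admissible. A $j$-sure block that is not an error therefore has label $j$. Put
$$\mu_b(j)=n\,\mathbb E\big[\{x_1^T(\theta_0(s_1)-\theta_j)\}^2\,\mathbb I(s_1\in b)\big]\le Cm .$$

**Lemma S.1.** For $R$ large enough, the following hold.

(a) Suppose $b$ lies in a chart, $D_j$ is above the graph, and $a_b(j)\ge2/5$. Then every block of the chart directly above $b$ is $j$-sure. The same holds with "below" in place of "above".

(b) If $j$ is admissible at $b$, a straight run of at most $C$ blocks leads from $b$ to a $j$-deep block. All its blocks, except possibly $b$, are $j$-sure.

(c) There is a contiguous labelling $z^*$ that equals $j$ on $S_j$ and maximizes $a_b(\cdot)$ for $b\notin W$. Each $b\in W$ is joined to $S_{z^*(b)}$ through blocks of $W$ labelled $z^*(b)$.

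(d) If $b\notin W$ and $j$ is not admissible at $b$, then $\mu_b(j)-\mu_b(z^*(b))\ge cm$.

(e) At most $CK$ blocks meet $\Gamma$.

*Proof.* (a) At some abscissa the graph lies at least $2/5$ below the top of $b$. A block above $b$ thus has area at most $\int_0^1(5v/4-2/5)_+\,dv=0.289$ below the graph.

(b) If $b$ is not $j$-deep, its centre is within $3/\kappa$ of a point of $\Gamma$. For large $R$, the chart of that point has half-side at least $100/\kappa$. A point at height $y$ above the graph is at distance at least $4y/9$ from it. So (a) gives a deep block within $10/\kappa$ steps.

(c) By Assumption 2.2, each component of $W$ contains a deep block when $R$ is large. Give $S_j$ the label $j$. Label the rest of $W$ one block at a time, copying the label of an adjacent, already labelled block of $W$. Use a maximizing label elsewhere. Contiguity follows from (b).

(d) The claim is clear if $b$ misses $\Gamma$. Otherwise $b$ lies in a chart with two sub-domains $D_l,D_{l'}$, where $l=z^*(b)$ and $a=a_b(l)\ge1/2$. Freeze $f$ and $\Sigma$ at a point $s\in b\cap\Gamma$, at a cost $o(m)$. With $u=\theta_l-\theta_j$ and $v=\theta_{l'}-\theta_j$, the difference becomes
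$$mf(s)\big\{(2a-1)\,u^T\Sigma(s)u+2(1-a)\,u^T\Sigma(s)v\big\}.$$
If $j=l'$, then $v=0$ and $2a-1>1/5$. Otherwise the two weights sum to one and (4) applies.

(e) The part of $\Gamma$ at distance between $r$ and $2r$ from $J$ is covered by $C$ charts, and in each it meets at most $Cr$ blocks. Sum over dyadic $r\in[1,K]$. If $J$ is empty, $C$ charts cover all of $\Gamma$. ∎

**Defects.** Let $A$ be a large constant, and let $C_1\ge1$ be the constant of Lemma S.2 below, which depends only on $\kappa$. Set
$$L=\lceil A(1+\log n/m)\rceil,\qquad \rho_0=C_1(2L)^2,\qquad\rho=10\rho_0 .$$
We take $A\ge|W|$. Assumption 4 gives $\log\rho=o(m)$ and $\rho^2=o(K)$.

A set of blocks is *linked* if it is connected by steps of length at most $\rho$. The number of linked sets of $u$ blocks containing a given block is at most
$$(C\rho^2)^u=e^{o(m)u}.\tag{S.1}$$
The *defects* of $z$ are the maximal linked sets of errors. A set of diameter at most $\rho$ meets at most one defect. We call $z$ *sparse* if every such set contains at most $2L$ errors. A component is *long* if its diameter is at least $\rho_0$.

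**Data.** Let $G_b=\sum_{s_i\in b}x_ix_i^T$ and $v_b=\sum_{s_i\in b}x_iy_i$. Let $\xi_b$ be the sum of the absolute entries of $G_b-\mathbb EG_b$ and $v_b-\mathbb Ev_b$. Constants $\eta,c_0,C_0$, independent of $A$, are fixed in Lemma S.8, and $\varepsilon_0=c_0/C_0$. A block $b$ is *quiet* if $\xi_{b'}\le\varepsilon_0m$ for all $b'$ within distance $\rho^2$ of $b$.

Let $\mathcal Z$ be the set of contiguous labellings that differ from $z^*$ on at most $\eta K^2$ blocks, have full-rank designs, and have least squares coefficients with $\|\hat\theta_j-\theta_j\|_2\le\eta$ for all $j$. Let $\mathcal G$ consist of the $z\in\mathcal Z$ whose defects all have at most $L$ blocks.

## S.2 Proof framework

The following three propositions hold under Assumptions 1–4. The first says that defects are small.

**Proposition S.1.** For $A$ large enough, the following hold w.h.p.

(a) Every posterior mode lies in $\mathcal Z$, and $P(\mathcal G)\ge1-n^{-5}$.

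(b) Let $b$ be quiet and $u\ge1$. The $z\in\mathcal G$ having a defect of at least $u$ blocks that comes within $\rho^2/2$ of $b$ have total probability at most $\exp(-c_0mu+C_0m|W|)$. The term $C_0m|W|$ can be dropped if $\operatorname{dist}(b,W)>\rho^2$.

We number the modal clusters by their labels in $\mathcal Z$. Each $D_j$ contains at least $cK^2$ blocks by Assumption 2.2. Hence, for small $\eta$, a contiguous labelling that differs from $z^*$ on at most $2\eta K^2$ blocks equals the labelling $z_\pi$ of its partition.

The other two propositions are the two halves of the coverage argument.

**Proposition S.2.** For each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, if $m\le c(\varepsilon)\log n$, then w.h.p. $p_b(j)\ge n^{-\varepsilon}$ for all $j$ and all blocks $b$ meeting $D_j$.

**Proposition S.3.** There are $\nu,c_1>0$ such that, if $m\le c_1\log n$, then w.h.p. some block $b$ and some $j\in\mathcal C(b)$ satisfy $p_b(j)\le n^{-\nu}$ and $\operatorname{dist}(b,D_j)\ge c\log n/m$.

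## S.3 Proofs of the theorems

**Proof of Theorem 1.** Let $z\in\mathcal G$ and $z(b)=j$. Cluster $j$ contains a connected set of $L+1$ blocks that includes $b$. They cannot all be errors, so one of them meets $D_j$. Thus
$$z\in\mathcal G,\ z(b)=j\ \Longrightarrow\ \text{every point of }b\text{ is within }L+1\text{ of }D_j.\tag{S.2}$$

Conversely, let $s\in D_j$. By Assumption 2.2, within distance $CL$ of $s$ there is a set of more than $L$ blocks inside $D_j$, of diameter at most $2L$. One of them is not an error and so has label $j$. Since $L/K\le Cw_n$, the Hausdorff bound follows from Proposition S.1(a).

By (3), $\tau_\alpha>n^{-5}$. So each $j\in\mathcal C(b)$ equals $z(b)$ for some $z\in\mathcal G$, and (S.2) bounds the width. ∎

By (S.2), blocks far inside $D_j$ have $\mathcal C(b)=\{j\}$. Any other numbering therefore fails to cover and has width bounded away from zero, so we may ignore it.

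**Proof of Theorem 2.** Take $c_*=\min\{1,c_1,c(\nu)\}$. Proposition S.3 gives $\tau_\alpha\le n^{-\nu}$. Proposition S.2 then gives $j\in\mathcal C(b)$ whenever $b$ meets $D_j$, which is coverage. The bounds on the width come from Proposition S.3 and Theorem 1. ∎

**Proof of Theorem 3.** For $C_*$ large, $\rho$ is bounded, and Lemma S.6(b) below shows that w.h.p. all blocks are quiet. Suppose that $\operatorname{dist}(b,W)>\rho^2$ and $0<a_b(j)<2/5$. Then $z(b)=j$ makes $b$ an error. Proposition S.1 and (3) give
$$p_b(j)\le e^{-c_0m}+n^{-5}<\tau_\alpha ,$$
so the band does not cover.

It remains to find such a block. By symmetry, the arc has slope $\omega\in(0,1)$ at an interior point outside $J$. Over any bounded number of blocks around this point, $\Gamma$ is within $o(1)$ of the tangent line.

Let $\delta=\min(\omega,1-\omega)$. The heights of the tangent at successive vertical grid lines move, modulo one, in steps of size $\delta$. Within a bounded number of steps, one height has fractional part $g\in[1/10,\delta+1/10]$. The block just to the left of that crossing has area $\int_0^1(g-\omega v)_+\,dv$ below the tangent. This integral is at most $1/4$ at $g=\delta$, so here it lies in $[1/200,7/20]$. That block has the required property. ∎

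**Proof of Theorem 4.** Let the reference truth consist of $k_0$ equal horizontal stripes with $\theta_l=(l,0,\dots,0)^T$. Put $\delta=c\sqrt{\log n/n}$ and $M=\lfloor1/(2\delta)\rfloor$. Form $M$ alternatives by adding to the lowest stripe one of $M$ non-overlapping triangles with base $2\delta$ and height $\delta$. All these truths lie in $\mathcal F$ for small $\kappa$.

Let $\mathcal L_i$ be the likelihood ratio of alternative $i$ to the reference. Under the reference, $\mathbb E\mathcal L_i\mathcal L_{i'}=1$ for $i\ne i'$, and $\mathbb E\mathcal L_i^2\le e^{Cn\delta^2}$. For small $c$, the variance of $M^{-1}\sum_i\mathcal L_i$ tends to zero. The uniform mixture of the alternatives thus approaches the reference in total variation.

Let $E$ be the event that the width, measured against the reference, is at most $\delta/3$. On $E$ no alternative is covered. So $E$ has probability at most $\alpha+o(1)$ under the mixture, and hence under the reference. ∎

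## S.4 Graph results

The first lemma reduces contiguity to a local property.

**Lemma S.2.** There is $C_1$, depending only on $\kappa$, with the following property. Let $1\le t\le2L$ be an integer. Suppose that each set of diameter at most $C_1t^2$ contains at most $t$ errors of $z$. If $b$ and $b'$ have label $j$ and lie in components of diameter at least $C_1t^2$, then they are joined by a path of at most $Ct^4\{1+\operatorname{dist}(b,b')\}$ blocks labelled $j$.

*Proof.* Put $r=C_1t^2/4$, and let $C_2$ be a large constant. A path labelled $j$ runs from $b$ to distance $\lfloor r\rfloor$, using at most $Ct^4$ blocks. At most $t$ errors lie within $2r$ of $b$. Each of them is within $C_2t$ of blocks at no more than $2C_2t+1$ distinct distances from $b$. For $C_1$ large, the path therefore contains a block $b_1$ with no error within $C_2t$.

Lemma S.1(b) leads from $b_1$ to a $j$-deep block. By Assumptions 2.2 and 2.3, a curve of length at most $Ct$ continues to a point $s\in D_j$ with $\operatorname{dist}(s,\Gamma)\ge10t/\kappa$, while staying at distance at least $3$ from $\Gamma$. The blocks used after $b_1$ are $j$-sure. For $C_2$ large they lie within $C_2t$ of $b_1$, so they have label $j$. Construct $s'$ from $b'$ in the same way.

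Assumption 2.3 joins $s$ to $s'$ by a curve of length at most $C\{t^2+\operatorname{dist}(b,b')\}$, at distance at least $10t$ from $\Gamma$. Divide the rows and columns of the grid into intervals of between $t+1$ and $3t$ lines, forming rectangular cells. The cells meeting the curve lie in $D_j$ and form a connected family.

Each of these cells has an error-free row and an error-free column. Any two adjacent cells are crossed by a common error-free line. Within a cell every row meets every column, so the union of the error-free lines is connected, and it has label $j$. For $C_2$ large, the cells containing $s$ and $s'$ have no errors and lie in this union. Counting the blocks used gives the length bound. ∎

A sparse labelling uses every label. Taking $t=2L$ therefore gives the criterion
$$\text{a sparse labelling whose components are all long is contiguous.}\tag{S.3}$$

**Lemma S.3.** Let $z\in\mathcal Z$, and let $U$ be a union of defects that includes all those with more than $L$ blocks. Let $z^U$ equal $z^*$ on $U$ and $z$ elsewhere. Then $z^U$ is sparse and contiguous.

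*Proof.* The errors of $z^U$ lie in $W$ or in defects outside $U$, so $z^U$ is sparse. Suppose it has a component $X$, labelled $j$, that is not long.

If $X$ is within distance $2$ of a defect outside $U$, then $X$ and its neighbours avoid $U$. So $X$ is a component of $z$. This is impossible, because the clusters of $z$ have at least $cK^2$ blocks.

Otherwise, every block of $S_j$ within distance $2$ of $X$ has label $j$. Also, every component of $W$ that meets $X$ lies in $U$ and carries $z^*$. By Lemma S.1(b) and (c), $X$ meets $S_j$. Since $S_j$ is connected, $X\supseteq S_j$, again a contradiction. Now apply (S.3). ∎

The tree-counting bound of [3] costs a power of $K$ for each boundary edge. We need a local bound with a smaller cost.

**Lemma S.4.** Let $z,z'$ be contiguous labellings that agree outside a set $U$ of $u\ge1$ blocks, and let $z'$ be sparse. Then $N(z)\le\rho^{Cu}N(z')$.

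*Proof.* Fix a maximal linked subset $U_0$ of $U$ and a label $j$. Let $Y$ be the set of blocks in or adjacent to $U_0$ with $z'$-label $j$. A depth-first tour of $U_0$ orders $Y$ so that consecutive distances sum to at most $C\rho|U_0|$. The clusters of $z'$ are long, since $z'$ is sparse. By Lemma S.2, $Y$ is connected by at most $C\rho^3|U_0|$ edges inside cluster $j$ of $z'$. Let $E$ be the union of these edge sets over $U_0$ and $j$. Then $|E|\le C\rho^3u$.

Take a tree $T$ inducing $z$, and delete its edges that have an endpoint in $U$. There are at most $4u$ of them. The remaining within-cluster edges, together with $E$, connect each cluster of $z'$. Indeed, each passage through $U$ of a within-cluster path of $T$ enters and leaves at blocks of one set $Y$. The blocks of $U$ are attached through the same sets.

Add edges of $E$ until each cluster of $z'$ has a spanning tree. The surviving between-cluster edges form a forest on the labels, so we can add between-cluster edges to obtain a tree $T'$ inducing $z'$. In all, at most $4u$ edges are added.

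To recover $T$ from $T'$, specify the added edges of $E$, the added between-cluster edges, and the deleted edges. There are at most $(C\rho^3)^{4u}\,2^{k_0}\,2^{4u}$ choices. ∎

The next lemma imposes a label on a given block, however the two clusters wind around it. An *H-shape* is a horizontal run of blocks together with two vertical runs through its end blocks. The crossbar and the four arms must each have at least $10$ blocks.

**Lemma S.5.** Let $z$ be contiguous. Let $\Lambda$ be a square of blocks in which only the labels $j$ and $l$ occur, and which contains neither cluster entirely. Let $H$ be an H-shape, and let $Q$ be the set of blocks within distance $1$ of $H$. Assume that:

- $Q$ lies in $\Lambda$, at distance at least $3$ from its outer layer;
- both labels occur in $Q$;
- $z$ is constant on the $5\times5$ square centred at each of the four ends of $H$.

Then $z$ can be changed on $Q$ alone so that $H$ has label $j$, and every component meeting or adjacent to $Q$ reaches the outer layer of $\Lambda$.

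*Proof.* Call $Q\setminus H$ the *rim*. It has eight outer corners, at the ends of the arms, and four inner corners, beside the crossbar. Every other rim block is *ordinary*: it is adjacent to $H$ and faces exactly one block outside $Q$.

Call a component of the label-$j$ blocks of $\Lambda\setminus Q$ a *piece*. A piece adjacent to an outer corner contains all blocks of the corresponding $5\times5$ square that lie outside $Q$. Hence each piece $X$ adjacent to $Q$ is adjacent to an ordinary rim block. Choose one such block $r_X$.

Let $H^+$ be $H$ together with the blocks $r_X$. Give $H^+$ the label $j$, and give the rest of the rim the label $l$.

*Label $j$.* The set $H^+$ joins all pieces adjacent to $Q$. One of them reaches the outer layer, since the original cluster $j$ is connected, meets $Q$ and leaves $\Lambda$.

*Label $l$.* Regard sets of blocks as closed subsets of the plane. Janiszewski's theorem [23] states the following. If two compact sets have connected or empty intersection, and neither separates a point $o$ from infinity, then their union does not separate $o$ from infinity. Let $o$ be the centre of a block of $\Lambda$ whose new label is $l$. We check four facts.

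1. *Distinct pieces are disjoint.* Suppose two label-$j$ blocks outside $Q$ share only a vertex, and consider the other two blocks at that vertex. If neither is in $Q$, they cannot both have label $l$. Otherwise a path in cluster $j$, closed up through the vertex, would separate the connected cluster $l$. If one is in $Q$, it is an outer corner, and the other has label $j$ by the $5\times5$ condition. In both cases the two blocks lie in one piece.

2. *A piece $X$ adjacent to $Q$ meets $H^+$ exactly in the outer side of $r_X$. Other pieces miss $H^+$.* No block outside $Q$ touches $H$. The outside blocks touching a chosen block $r_Y$ are the one it faces and at most two neighbours of that one. Those labelled $j$ belong to $Y$.

3. *$H^+$ does not separate the plane.* The complement of $Q$ is connected. Every unchosen rim block is adjacent to it, except the inner corners. The two rim neighbours of an inner corner face the same outside block, so at most one of them is chosen.

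4. *No piece separates $o$ from infinity.* The union of $Q$ and the original cluster $l$ is connected, contains $o$, leaves $\Lambda$, and includes no block of a piece.

Start from $H^+$ and add the pieces one at a time. By Janiszewski's theorem, the label-$j$ blocks of $\Lambda$ do not separate $o$ from infinity. So a path of label-$l$ blocks joins $o$ to the outer layer. ∎

## S.5 Preliminary probability lemmas

**Lemma S.6.** For each $\varepsilon>0$ there are constants $C_\varepsilon,c_\varepsilon>0$, independent of $A$, such that:

(a) W.h.p., every linked set $U$ satisfies
$$\sum_{b\in U}\xi_b\le\min\{\varepsilon m|U|+C_\varepsilon\log n,\ \ C_\varepsilon m|U|+\varepsilon\log n\}.$$

(b) For each block, $\mathbb P(\xi_b>\varepsilon m)\le Ce^{-c_\varepsilon m}$.

*Proof.* Fix $U$ with $u$ blocks. The sum $\sum_U\xi_b$ is a maximum, over $C^u$ choices of signs, of sums $\sum_i(V_i-\mathbb EV_i)$. The $V_i$ are i.i.d., vanish unless $s_i$ lies in $U$, and satisfy $|V_i|\le C(1+|\epsilon_i|)$. For $t>0$,
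$$\log\mathbb Ee^{t(V_1-\mathbb EV_1)}\le\mathbb E\big(t^2V_1^2e^{t|V_1|}\big)\le\psi(t)\,u/K^2,\qquad\psi(t)=Ct^2e^{Ct^2}.$$
Hence $\mathbb P(\sum_U\xi_b>y)\le C^u\exp\{\psi(t)mu-ty\}$.

For the first bound in (a), and for (b), choose $t$ with $\psi(t)\le\varepsilon t/2$ and take $C_\varepsilon\ge2/t$. For the second bound, choose $t=2/\varepsilon$ and take $C_\varepsilon\ge\{\psi(t)+1\}/t$. Part (a) follows by summing over linked sets, using (S.1) and $K^2\le n$. ∎

A given block fails to be quiet with probability at most $C\rho^4e^{-cm}=o(1)$. So w.h.p. all blocks of $W$ are quiet. By Markov's inequality, w.h.p. at least half of any prescribed family of blocks is quiet.

The next lemma is a coarse consistency statement in the spirit of [3]. We prove it because our grids can be finer than theirs.

**Lemma S.7.** For each fixed small $\eta>0$, w.h.p. the partitions not represented in $\mathcal Z$ have total posterior probability at most $n^{-10}P(z^*)$.

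*Proof.* A partition with connected clusters is determined by its within-cluster edges, so there are at most $4^{K^2}$ of them. Similarly, $1\le N(\pi)\le4^{K^2}$.

Let $\boldsymbol\mu$ be the vector of true regression means, and let $\Phi_\pi$ be the clusterwise least squares projection. Its rank is at most $dK^2$. Put $B(\pi)=\|(I-\Phi_\pi)\boldsymbol\mu\|_2^2$. Gaussian and chi-square tail bounds show that w.h.p., for all $\pi$,
$$\|\Phi_\pi\boldsymbol\epsilon\|_2^2\le CK^2,\qquad|\boldsymbol\epsilon^T(I-\Phi_\pi)\boldsymbol\mu|\le CK\sqrt{B(\pi)} .$$
Thus $\mathrm{RSS}(\pi)-\|\boldsymbol\epsilon\|_2^2$ lies between $B(\pi)/2-CK^2$ and $2B(\pi)+CK^2$. By Lemma S.1(e), $B(z^*)\le Cn/K$ w.h.p. Since $K^2+n/K\ge n^{2/3}$ absorbs the rank factor, (1) and (2) give
$$\Pi(\pi\mid\mathfrak D)\le P(z^*)\,\lambda^{k-k_0}\exp\{-\beta B(\pi)/2+C(K^2+n/K)\}.$$
Fix $\delta>0$. By Assumption 4, the partitions with $k>k_0$ or $B(\pi)\ge\delta n$ have total probability at most $n^{-10}P(z^*)$.

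It remains to show that $k\le k_0$ and $B(\pi)<\delta n$ imply membership in $\mathcal Z$, when $\delta$ is small. Call $b$ *regular* if $b\notin W$, $b$ misses $\Gamma$, and $G_b\succeq cmI$. By Lemma S.6(b) and Markov's inequality, w.h.p. all but $o(K^2)$ blocks are regular.

Let $\bar\theta(b)$ be a least squares coefficient of $\boldsymbol\mu$ on the cluster containing $b$. Then
$$\delta n>B(\pi)\ge cm\sum_{b\text{ regular}}\|\bar\theta(b)-\theta_{z^*(b)}\|_2^2 .$$
So $\|\bar\theta(b)-\theta_{z^*(b)}\|_2\le\eta/2$ on all but $\{C\delta/\eta^2+o(1)\}K^2$ blocks. Take $\eta<\kappa$ and $\delta$ small. Each $\theta_j$ is then within $\eta/2$ of the coefficient of some cluster, and different $j$ need different clusters.

It follows that $k=k_0$, and that the resulting labelling differs from $z^*$ on at most $\eta K^2$ blocks. Each cluster contains $cK^2$ regular blocks, so its Gram matrix is at least $cnI$. Finally, $\|\hat\theta-\bar\theta\|_2^2\le CK^2/n\to0$ on each cluster. ∎

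**Lemma S.8.** There are $\eta,c_0,C_0>0$, independent of $A$, such that the following hold for $z\in\mathcal Z$. If $z'$ is sparse, contiguous and equal to $z$ outside $U$, then
$$P(z)\le P(z')\exp\Big\{C_0\sum_{b\in U}(m+\xi_b)\Big\}.\tag{S.4}$$
In the setting of Lemma S.3,
$$P(z)\le P(z^U)\exp\Big\{-4c_0m|U|+C_0m|U\cap W|+C_0\sum_{b\in U}\xi_b\Big\}.\tag{S.5}$$

*Proof.* Put $q_b(\theta)=\theta^TG_b\theta-2\theta^Tv_b$. Evaluate the residuals of $z'$ at the least squares coefficients $\hat\theta$ of $z$. This gives
$$\mathrm{RSS}(z')-\mathrm{RSS}(z)\le\sum_{b\in U}\{q_b(\hat\theta_{z'(b)})-q_b(\hat\theta_{z(b)})\}.$$
We have $|q_b(\hat\theta_j)-\mathbb Eq_b(\theta_j)|\le C(\eta m+\xi_b)$, and $\mathbb Eq_b(\theta_j)-\mu_b(j)$ does not depend on $j$. Also $r(z')\le r(z)$. By (2) and Lemma S.4,
$$\log\frac{P(z)}{P(z')}\le\sum_{b\in U}\Big[\beta\{\mu_b(z'(b))-\mu_b(z(b))\}+C(\eta m+\xi_b+\log\rho)\Big].$$
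Since $\log\rho=o(m)$, this gives (S.4). For (S.5), apply Lemma S.1(d) on $U\setminus W$ and take $\eta$ small. ∎

## S.6 Proof of Proposition S.1

(a) Lemma S.7 places every mode in $\mathcal Z$. For $z\in\mathcal Z\setminus\mathcal G$, let $U$ be the union of the defects with more than $L$ blocks. Then $z$ is determined by $z^U$, these defects, and the labels on them.

Apply (S.5) and the first bound of Lemma S.6(a) with $\varepsilon=\varepsilon_0$. A defect of $u$ blocks, summed over its labels, contributes a factor of at most
$$k_0^u\exp(-3c_0mu+C_0m|W|+C\log n).$$
By (S.1), the sum of these factors over all linked sets with $u>L$ is at most
$$n\sum_{u>L}\exp(-2c_0mu+C_0m|W|+C\log n).$$
This is at most $n^{-7}$ for $A$ large, since $mL\ge A(m+\log n)$.

Each partition has $k_0!$ labellings. Summing over $z^U$ and over nonempty families of defects gives $P(\mathcal Z\setminus\mathcal G)\le k_0!\,(e^{n^{-7}}-1)$. Together with Lemma S.7, this proves (a).

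(b) Apply Lemma S.3 to that defect alone. It lies within $\rho^2/2+\rho L\le\rho^2$ of $b$, so $\xi\le\varepsilon_0m$ on it. It avoids $W$ if $\operatorname{dist}(b,W)>\rho^2$. There are $e^{o(m)u'}$ choices for such a defect of $u'$ blocks and its labels. Sum (S.5) over $u'\ge u$. ∎

## S.7 Proof of Proposition S.2

Let $b$ meet $D_j$. We map most of the posterior mass to labellings with label $j$ at $b$. By taking $c(\varepsilon)$ small, we may assume that $L$ exceeds any given constant. Let $\Lambda$ be the set of blocks within $\rho/2$ of $b$.

**Case 1: $\operatorname{dist}(b,J)>3\rho/\kappa$.** Let $z\in\mathcal G$ have $z(b)=l\ne j$. By (S.2), $b$ is within $L+1$ of $\Gamma$. So all blocks within $\rho$ of $b$ lie in one chart, say with $D_j$ above the graph and $D_l$ below. By (S.2) again, only the labels $j$ and $l$ occur in $\Lambda$. The square $\Lambda$ contains at most $L$ errors.

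Number rows and columns from $b$. Call a block *plain* if the $5\times5$ square centred at it contains no error and misses $\Gamma$. Then $z$ is constant on that square. In columns $-2\ell,\dots,2\ell$ and rows $-4\ell,\dots,4\ell$, at most $25L+C\ell$ blocks are not plain. Choose an integer $\ell$ of order $\sqrt L$ for which this number is less than $\ell^2$.

Some column among $\ell,\dots,2\ell$ then has a plain block in rows $3\ell,\dots,4\ell$ and another in rows $-4\ell,\dots,-3\ell$. The same holds for some column among $-2\ell,\dots,-\ell$. These four blocks are the ends of an H-shape whose crossbar passes through $b$.

Since $b$ meets $D_j$, the graph stays below height $2+5\ell/2$ on these columns. So the upper ends have label $j$, while $b$ has label $l$. Lemma S.5 gives $z'$ with $z'(b)=j$, differing from $z$ only on a connected set $Q$ with $|Q|\le C\sqrt L\le L$.

The labelling $z'$ is sparse. Its components that meet or are adjacent to $Q$ are long by Lemma S.5, and the others are clusters of $z$. By (S.3), $z'$ is contiguous.

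Given $z'$, there are at most $e^{C\sqrt L}$ choices for $Q$ and the old labels on it. Apply (S.4) and the second bound of Lemma S.6(a), with $\varepsilon/(2C_0)$ in place of $\varepsilon$. This gives
$$P(\mathcal G)\le p_b(j)\big[1+\exp\{C_\varepsilon m\sqrt L+(\varepsilon/2)\log n\}\big].$$
Now $m\sqrt L\le C\sqrt{m\log n}\le C\sqrt{c(\varepsilon)}\,\log n$. For small $c(\varepsilon)$ we obtain $p_b(j)\ge n^{-\varepsilon}$.

**Case 2: $\operatorname{dist}(b,J)\le3\rho/\kappa$.** Here $\Lambda$ lies within $\rho^2/2$ of a block of $W$, which is quiet. By Proposition S.1, there is a constant $u_0$ such that, with posterior probability $1-o(1)$, $z\in\mathcal G$ and $\Lambda$ contains fewer than $u_0$ errors. Take such a $z$.

By Assumption 2.2, more than $u_0$ blocks inside $D_j$ lie within a constant distance of $b$. One of them has label $j$. Let $Q$ be a shortest path from it to $b$, and let $z_1$ be obtained from $z$ by giving $Q$ the label $j$.

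Next give label $j$ to every component of $z_1$ that is not long, and call the result $z'$. Each such component is adjacent to $Q$, so cluster $j$ of $z'$ is connected. Since $z_1$ is sparse, Lemma S.2 shows that every other label has exactly one long component. Thus $z'$ is contiguous.

We claim that the relabelled components have bounded diameter. Let $z_2$ equal $z_1$ on $\Lambda$ and $z^*$ elsewhere. It has at most $t=u_0+|Q|+|W|\le C$ errors in total. A relabelled component lies well inside $\Lambda$, so it is also a component of $z_2$. Its label occurs in $z_2$ on a connected set of diameter $cK$ outside $\Lambda$. By Lemma S.2, its diameter must be less than $C_1t^2$.

Hence $z$ and $z'$ differ only within a constant distance of $b$, where $\xi\le\varepsilon_0m$. So $z'$ is sparse, and the map $z\mapsto z'$ has bounded multiplicity. By (S.4), $p_b(j)\ge ce^{-Cm}$, which is at least $n^{-\varepsilon}$ for small $c(\varepsilon)$.

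In both cases, the events on the data that we used do not depend on $b$ or $j$. ∎

## S.8 Proof of Proposition S.3

Each sub-domain contains a square of side $cK$. Join two such squares by a horizontal and a vertical segment that stay at distance $c'K$ from $J$, for a small constant $c'$. This path crosses $\Gamma$, so some chart has side of order $K$. Say that $D_j$ lies above its graph and $D_l$ below.

In the middle of this chart, choose $M\ge n^{2/5}$ blocks $b_1,\dots,b_M$ that meet $\Gamma$, with horizontal spacing at least $3\rho^2$. We call them *sites*. They are farther than $\rho^2$ from $W$, and w.h.p. at least half of them are quiet.

Fix $\zeta\in(0,1)$ with $2C_0(1+\varepsilon_0)\zeta\le1/10$. Put $h=\lfloor\zeta\log n/m\rfloor$ and $c_1=\zeta/40$, so that $h\ge40$. Let $e_i$ be the block $h$ steps below $b_i$. The Lipschitz condition gives $\operatorname{dist}(e_i,D_j)\ge h/3$.

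*Label $j$ is unlikely at each $e_i$.* Suppose $z\in\mathcal G$ and $z(e_i)=j$. Since cluster $j$ is connected, $e_i$ lies in a defect of at least $h/4$ blocks. For quiet sites, Proposition S.1 gives
$$p_{e_i}(j)\le e^{-c_0mh/4}+n^{-5}\le n^{-\nu},\qquad \nu=\min\{1,c_0\zeta/10\}.\tag{S.6}$$

*Label $j$ is likely at some $e_i$.* Call site $i$ *clear* for $z$ if no error lies within $\rho$ of $b_i$. By Proposition S.1, a quiet site is clear with posterior probability at least $1-e^{-c_0m}-n^{-5}$. By Markov's inequality, with posterior probability $1-o(1)$ we have $z\in\mathcal G$ and at least $M/4$ sites are both quiet and clear. Let $\mathcal B$ be the set of such $z$ that also satisfy $z(e_i)\ne j$ at every quiet site.

Take $z\in\mathcal B$ and a quiet, clear site $i$. Let $Q_i$ be the vertical run from $e_i$ to the block three steps above $b_i$. Define $z^{(i)}$ by giving $Q_i$ the label $j$. It is sparse, because $h+4\le L$.

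Cluster $j$ stays connected, since the top block of $Q_i$ already had label $j$. Consider a block labelled $l$ that is adjacent to $Q_i$. By Lemma S.1(a), the $\rho_0$ blocks directly below it have label $l$, and they avoid $Q_i$. So all components are long, and $z^{(i)}$ is contiguous by (S.3).

By (S.4) and the choice of $\zeta$, we have $P(z^{(i)})\ge n^{-1/10}P(z)$. The labelling $z^{(i)}$ determines $i$, as the only quiet site with label $j$ at $e_i$. It determines $z$ up to $2^{h+4}=n^{o(1)}$ choices. Summing over the pairs $(z,i)$ gives
$$\tfrac14M\,n^{-1/10}P(\mathcal B)\le k_0!\,n^{o(1)},$$
so $P(\mathcal B)\to0$.

With posterior probability $1-o(1)$, therefore, $z(e_i)=j$ at some quiet site. The band has posterior probability at least $1-\alpha>0$, so $j\in\mathcal C(e_i)$ for some quiet site $i$. By (S.6), the block $e_i$ has both required properties. ∎
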